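# A short analysis of the CSS algorithm for the submodular secretary problem with limited resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the secretary problem with a nonnegative monotone submodular objective and a cardinality constraint $k$. Hess and Sabato (2017) proposed an anytime algorithm, CSS, which evaluates one marginal value per item and stores $O(k)$ items. They claimed a competitive ratio of 0.1933, and later reported an error in the analysis. We prove that the same algorithm has ratio at least $(1-1/e)/(e+1/2)>0.1964$ on $n$ items for every $n\ge k$, where the input is padded with dummy items if $k$ does not divide $n$. The proof consists of two elementary estimates for finite random permutations. It needs no Markov chain, asymptotic success probabilities or computer calculation.

## 1 Introduction

In the classical secretary problem (Dynkin, 1963; Gilbert and Mosteller, 1966), items arrive in uniformly random order. Each must be accepted or rejected on arrival, and the aim is to accept only the best one. In the submodular version (Gupta et al., 2010; Bateni et al., 2013), up to $k$ items may be accepted, and the accepted set is valued by a monotone submodular function. An algorithm is $c$-competitive if its expected value is always at least $c$ times the value of the best $k$ items.

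Hess and Sabato (2017) asked for an algorithm suited to long streams. It should evaluate one marginal value per item, store $O(k)$ items, and be competitive on prefixes of the stream. Their algorithm, CSS, cuts the stream into $k$ segments and tries to catch the item of largest marginal value in each. After a failure, it uses the values it has seen to set a threshold for the next segment.

Their main theorem states that CSS is 0.1933-competitive. The argument uses an induction on conditional independence statements, a Markov chain and a coupling bound on its convergence, limiting formulas for the success probabilities, and a numerical evaluation of 200 of these probabilities. A later version of the preprint, retitled *Selecting with History*, drops the theorem and reports an unresolved error. We know of no subsequent proof.

**Our contribution.** We prove the theorem for CSS itself, with a slightly larger constant. Let $M_i$ be the largest marginal value in segment $i$. The proof has two steps.

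1. The expected sum of the $M_i$, plus half the algorithm's expected value, is at least $1-1/e$ times the optimum, up to corrections for the segment length that offset each other (Theorem 5.2).
2. The expected gain of CSS in segment $i$ is at least $\mathbb E[M_i]/e$ (Lemma 5.4).

The simplification comes from the word "half". The earlier analysis charges the algorithm's whole value in the first step. It therefore needs a long-run success probability of about 0.441, and most of its work goes into that number. With half the charge, the classical constant $1/e$ suffices. Each segment can then be handled separately, and the distribution of the number of preceding failures is never needed.

The second step bounds the expected gain directly. This matters because the success of a threshold rule is correlated with $M_i$. The proof of Theorem 5.3 in Hess and Sabato (2017) multiplies a success probability by an expected value without addressing this correlation.

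**Structure of paper.** Section 2 fixes notation, Section 3 states the theorem, and Section 4 recalls CSS. Section 5 gives the proof when $k$ divides $n$, and Section 6 removes this assumption. Section 7 concludes.

### Related work

The division into segments, and the comparison with one random optimal item per segment, are due to Bateni et al. (2013). Feldman et al. (2011) obtained the ratio $(1-1/e)/(e+1)\approx0.170$ in this framework, and our first step refines their accounting. The credits that we assign to optimal items are the "Gain" variables of Korula et al. (2015), who also study how the loss of credit is distributed among future arrivals. Abdi et al. (2026) use them under the name we adopt. What we add is Lemma 5.1, which bounds the credit lost by optimal items that are alone in their segments.

Better ratios are known with more resources. Kesselheim and Tönnis (2016) obtain 0.238 by repeatedly running the greedy algorithm on the observed items. Abdi et al. (2026) obtain $1/e$ with $O(n^2)$ value queries, 0.32337 with at most $100n+1$ queries, and $1-1/e-o(1)$ as $k\to\infty$ with at most $4n+1$ queries. These results concern other algorithms and allow more than one evaluation per item.

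## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. A set $\mathcal X$ of $n\ge k\ge1$ items arrives in uniformly random order. For $f:2^{\mathcal X}\to\mathbb R_+$, put $f_T(A)=f(T\cup A)-f(T)$ and $f_T(x)=f_T(\{x\})$. We assume that $f$ is monotone and submodular, that is,
$$0\le f_{T'}(x)\le f_T(x)\qquad\text{for all }T\subseteq T'\text{ and }x\in\mathcal X.$$
We may assume $f(\emptyset)=0$, since a competitive ratio for $f-f(\emptyset)$ implies the same ratio for $f$. Fix an optimal set $O=\{o_1,\dots,o_k\}$, and call its members *optimal items*.

Items are compared by their current marginal values. Ties are broken by a fixed order on $\mathcal X$, and the words "best" and "better" include this tie-breaking.

The *classical rule* on $L$ items skips an initial block and then accepts the first item that is better than all its predecessors. The block length, possibly zero, is chosen to maximize the probability of accepting the best item. This probability is at least $1/e$ for every $L$. To recall the standard argument, give the items independent uniform arrival times in $[0,1]$ and skip those before time $1/e$. This succeeds with probability at least $\int_{1/e}^1\frac{dx}{ex}=1/e$, and the best fixed block length does at least as well.

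## 3 Main result

**Theorem 3.1.** *Let $f$ be nonnegative, monotone and submodular, and let $n\ge k\ge1$. Let $T_{\rm sel}$ be the set selected by CSS, with the padding of Section 6 if $k$ does not divide $n$. Then*
$$\mathbb E[f(T_{\rm sel})]\ge\rho\, f(O),\qquad\text{where }\ \rho:=\frac{1-1/e}{e+1/2}>0.1964 .$$
*The algorithm evaluates one marginal value per item, and stores $O(k)$ items, values and counters.*

The anytime guarantee follows directly. CSS depends on $n$ and $k$ only through the segment length. Given the set of items in the first $t$ segments, its run on them is therefore a complete run with cardinality constraint $t$. Hence at the end of segment $t$, CSS is $\rho$-competitive against the best set of at most $t$ items seen so far. When $k$ divides $n$, this holds after exactly $tn/k$ items, for every $t\in[k]$.

## 4 The CSS algorithm

Until Section 6, assume $n=kL$ for an integer $L$. Cut the stream into segments $S_1,\dots,S_k$ of $L$ consecutive items each.

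A segment is *marked* if the algorithm accepts its best item. The set $T_i$ holds the items accepted in marked segments before segment $i$. The counter $r_i$ is the number of consecutive unmarked segments immediately before segment $i$. The parameters are those of Hess and Sabato: $\beta=0.63$, $B=\lceil\beta L\rceil$ and $D=200$.

> **Algorithm 1: CSS (Hess and Sabato, 2017).**
>
> Start with $T_1=\emptyset$ and $r_1=0$. For $i=1,\dots,k$, comparing items by $f_{T_i}$:
>
> 1. If $r_i=0$ or $r_i\ge D$, apply the classical rule to $S_i$.
> 2. Otherwise, apply the history rule of Section 4.1 to $S_i$, with the preceding $r_i$ segments as history.
> 3. If the best item of $S_i$ was accepted, add it to $T_i$ to form $T_{i+1}$, and set $r_{i+1}=0$. Otherwise set $T_{i+1}=T_i$ and $r_{i+1}=r_i+1$.

At most one item is accepted per segment, and $T_{k+1}\subseteq T_{\rm sel}$. If $L=1$, every item is accepted and the result is optimal. We assume $L\ge2$ from now on.

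### 4.1 The history rule

For an integer $K\ge2$, the rule is given a history $H$ of $(K-1)L$ items and then observes a segment $S$ of $L$ items. In CSS, $K=r_i+1$. Call an item of $S$ *high* if it is better than the $K$th best item of $H$.

> Among the first $B$ items of $S$, accept the first high item. If there is none, accept the first later item that is better than all of the first $B$, if such an item arrives.

The set $T_i$ does not change during a run of unmarked segments, so the marginal values in the history need not be evaluated again. Only the $D$ best of them need to be kept. This gives the resource bounds in Theorem 3.1.

## 5 Analysis

Write
$$M_i=\max_{x\in S_i}f_{T_i}(x),\qquad G_i=f(T_{i+1})-f(T_i),\qquad \varepsilon=\frac1{L(L+1)} .$$
Section 5.1 compares the $M_i$ with the optimum, Section 5.2 compares $G_i$ with $M_i$, and Section 5.3 combines the two bounds.

### 5.1 A lower bound on the segment maxima

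This subsection uses only two properties of CSS. The set $T_i$ is determined by the stream before segment $i$, and $T_{i+1}$ is either $T_i$ or $T_i$ together with the best item of $S_i$.

Define the *credit* of $o_j$ at a set $T$ by
$$u_T(o_j)=f_{T\cup\{o_1,\dots,o_{j-1}\}}(o_j).$$
Credits are nonincreasing in $T$, satisfy $0\le u_T(o)\le f_T(o)$, and sum to $f_T(O)$. When $x$ is added to $T$, the item $o$ loses credit $d_T(x,o):=u_T(o)-u_{T\cup\{x\}}(o)\ge0$. The total loss is
$$\sum_{o\in O}d_T(x,o)=f_T(x)-f_{T\cup O}(x)\le f_T(x).\tag{1}$$
If $x\in O$, this sum includes the term $d_T(x,x)=u_T(x)$.

Let $A_i$ be the average of $u_{T_i}(o)$ over $o\in O\cap S_i$, or zero if this set is empty. Then $A_i\le M_i$. Call an optimal item *alone* if its segment contains no other optimal item. Let
$$\Lambda_i=\sum_{\substack{o\in O\text{ alone,}\\ \text{arriving after segment }i}}\big(u_{T_i}(o)-u_{T_{i+1}}(o)\big).$$
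The next lemma pays for this loss mainly from the surplus $M_i-A_i$.

**Lemma 5.1.** *For every $i\in[k]$, $\ \mathbb E[\Lambda_i]\le2\,\mathbb E[M_i-A_i]+2\varepsilon\,\mathbb E[M_i]$.*

*Proof.* Condition on the stream before segment $i$, and drop the index $i$. The set $T$ is now fixed, and the unseen items are arranged uniformly in $m=k-i+1$ segments, of which $S$ is the first. Let $O'$ be the set of unseen optimal items. We may assume $m\ge2$ and $O'\ne\emptyset$, since otherwise $\Lambda=0$.

Let $N=|S\cap O|$. For $o\in O'$, let $E_o$ be the event that $o$ is alone and lies outside $S$. Let $y$ be the best item of $S\setminus O$, and put $Y=f_T(y)$. If $S\subseteq O$, take $Y=0$ and $d_T(y,\cdot)=0$. An item added to $T$ is either optimal or equal to $y$, so
$$\Lambda\le\sum_{x\in S\cap O}\ \sum_{o\in O'\setminus\{x\}}d_T(x,o)\mathbb 1[E_o]\ +\ \sum_{o\in O'}d_T(y,o)\mathbb 1[E_o].\tag{2}$$

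*The first sum.* Being alone does not depend on the order of the $m$ segments. Thus, for distinct $x,o\in O'$,
$$\mathbb P[x\in S,\ E_o]=\frac{\mathbb P[o\text{ alone}]}m=\frac{\mathbb P[x\text{ alone}]}m=\mathbb P[S\cap O=\{x\}].$$
By (1), the expectation of the first sum is at most
$$\sum_{x\in O'}\mathbb P[S\cap O=\{x\}]\,\big(f_T(x)-u_T(x)\big)\le\mathbb E\big[(M-A)\mathbb 1[N=1]\big].\tag{3}$$

*The second sum.* Permuting the items of $O'$ among their positions does not change $y$. The joint law of $(y,\mathbb 1[E_o])$ is therefore the same for all $o\in O'$. Fix one such $o$. By (1), the expectation of the second sum is at most
$$\mathbb E\big[Y\mathbb 1[E_o]\big]=2\,\mathbb E\big[(M-A)\mathbb 1[N=0]\big]+\mathbb E[YZ],\tag{4}$$
where $Z:=\mathbb 1[E_o]-2\cdot\mathbb 1[N=0]$. Here we used that $Y=M-A$ when $N=0$. Since $M-A\ge0$, it remains to show $\mathbb E[YZ]\le2\varepsilon\,\mathbb E[M]$.

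We have $Z=0$ when $o\in S$. Write $\mathbb E'$ for expectation given $o\notin S$. Given also $N$, the set $S\setminus O$ is a uniform sample of $L-N$ unseen non-optimal items, so $\mathbb E'[Y\mid N]$ is nonincreasing in $N$. On the other hand, $\mathbb E'[Z\mid S]$ is a nondecreasing function of $N$ alone, because a larger $N$ leaves fewer optimal items to share a segment with $o$. Oppositely monotone functions of one random variable have nonpositive covariance. Hence
$$\mathbb E'[YZ]\le\mathbb E'[Y]\,\mathbb E'[Z].$$

To bound $\mathbb E'[Z]$, draw $z_1,\dots,z_{L+1}$ without replacement from the unseen items other than $o$. There are $mL-1\ge L+1$ of these. Given $o\notin S$, the segment $S$ is a uniform sample of $L$ of them, and the rest of $o$'s segment is a uniform sample of $L-1$. Let $F$ be the event that $z_1,\dots,z_{L-1}\notin O$. Then
$$
\begin{aligned}
\mathbb E'[Z]&=\mathbb P[F]-\mathbb P[F,\ z_L\notin O]-\mathbb P[F,\ z_{L+1}\notin O]\\
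&\le\mathbb P[F,\ z_L\in O,\ z_{L+1}\in O]\ \le\ \binom{L+1}2^{-1}=2\varepsilon .
\end{aligned}
$$
The last inequality holds because, when exactly two draws are optimal, their positions form a uniformly random pair. Thus $\mathbb E[YZ]\le2\varepsilon\,\mathbb E\big[Y\mathbb 1[o\notin S]\big]\le2\varepsilon\,\mathbb E[M]$. $\square$

**Theorem 5.2.** *If $n=kL$ with $L\ge2$, then*
$$\big(1-(1-1/L)^L\big)f(O)\le(1+\varepsilon)\sum_{i=1}^k\mathbb E[M_i]+\frac12\,\mathbb E[f(T_{k+1})].$$

*Proof.* For $o\in O$, let $\nu(o)$ be the number of optimal items in its segment. The initial credit $u_\emptyset(o)$ is the credit of $o$ at the start of that segment plus its losses in earlier segments. Divide this identity by $\nu(o)$ and sum over $o$. The remaining credits contribute $\sum_iA_i$. The unweighted losses in segment $i$ total at most $G_i$ by (1), and the weights satisfy
$$\frac1{\nu(o)}\le\frac12+\frac12\mathbb 1[o\text{ alone}].$$
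Therefore
$$\sum_{o\in O}\frac{u_\emptyset(o)}{\nu(o)}\le\sum_{i=1}^k\Big(A_i+\frac12G_i+\frac12\Lambda_i\Big).\tag{5}$$
By Lemma 5.1, the expectation of the right side is at most $(1+\varepsilon)\sum_i\mathbb E[M_i]+\frac12\mathbb E[f(T_{k+1})]$.

For the left side, note that $\sum_o1/\nu(o)$ counts the segments that meet $O$. There are $k$ optimal items and $k$ segments, so by symmetry
$$\mathbb E[1/\nu(o)]=\mathbb P[S_1\cap O\ne\emptyset]=1-\prod_{j=0}^{L-1}\Big(1-\frac k{n-j}\Big)\ge1-(1-1/L)^L .$$
The theorem follows from $\sum_ou_\emptyset(o)=f(O)$. $\square$

### 5.2 Expected gain in a segment

We first treat the history rule on its own.

**Lemma 5.3.** *Let $K,L\ge2$. Arrange $KL$ items with values $v_1\ge\dots\ge v_{KL}\ge0$ uniformly at random into a history $H$ and a segment $S$ of length $L$. Let $M$ be the largest value in $S$. Let $G=M$ if the history rule accepts the best item of $S$, and $G=0$ otherwise. Then $\mathbb E[G]\ge\mathbb E[M]/e$.*

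*Proof.* Let $J$ be the number of high items in $S$, and put $P_j=\mathbb P[J=j]$. We prove three claims.

- **(a)** Given a set $S$ with $J=j\ge1$, its best item is accepted with probability at least $0.92/j$.
- **(b)** $\mathbb E[M\mid J=j]\ge\mathbb E[M]$ for $1\le j\le L$.
- **(c)** $\sum_{j\ge1}P_j/j\ge0.4$.

Together they give $\mathbb E[G]\ge0.92\cdot0.4\cdot\mathbb E[M]=0.368\,\mathbb E[M]\ge\mathbb E[M]/e$.

*Proof of (a).* The positions of the high items, their relative order, and the relative order of the other items of $S$ are independent. Let $t$ be the position of the first high item. That item is the best of $S$ with probability $1/j$. If $t\le B$, it is accepted. If $t>B$, it is accepted exactly when the best of its $t-1$ predecessors lies among the first $B$, which has probability $B/(t-1)$.

This acceptance probability is nonincreasing in $t$. Also, $t$ is at most the position of the best item, which is uniform on $[L]$. Reading the term $t=1$ as 1, the acceptance probability is thus at least
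$$\frac1L\sum_{t=1}^L\min\Big\{1,\frac B{t-1}\Big\}\ge\int_0^1\min\Big\{1,\frac\beta x\Big\}\,dx=\beta\Big(1+\ln\frac1\beta\Big)>0.92 .$$

*Proof of (b).* List all items from best to worst, writing $\mathsf S$ for an item of $S$ and $\mathsf H$ for an item of $H$. This is a uniformly random word with $L$ letters $\mathsf S$, and $J$ counts those before the $K$th letter $\mathsf H$.

Given $J=j\ge1$, their positions form a uniform $j$-subset of $[K+j-1]$. The first position lies in $[K]$, and equals $a$ with probability proportional to $\binom{K+j-1-a}{j-1}$. This is nonincreasing in $a$, so $\mathbb E[M\mid J=j]\ge(v_1+\dots+v_K)/K$.

Now split all the items uniformly into $K$ blocks of size $L$. Each block maximum has mean $\mathbb E[M]$, and the $K$ maxima sum to at most $v_1+\dots+v_K$. So $\mathbb E[M]\le(v_1+\dots+v_K)/K$.

*Proof of (c).* Counting words gives $P_j=\binom{K+j-1}j\binom{KL-K-j}{L-j}\big/\binom{KL}L$. In particular,
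$$\frac{P_1}{P_0}=\frac L{L-1}\ge1,\qquad\frac{P_2}{P_1}=\frac{(K+1)(L-1)}{2\,(K(L-1)-1)}\ge\frac12 .$$
The event $J=0$ says that the first $K$ letters are $\mathsf H$, so $P_0\le(1-1/K)^K<0.4$.

The letters $\mathsf H$ define $(K-1)L+1$ gaps, including the two ends. Each gap contains the same expected number of letters $\mathsf S$, and $J$ counts those in the first $K$ gaps. Hence $\mathbb E[J]=KL/((K-1)L+1)\le2$.

For every integer $j\ge1$ we have $12/j\ge7-j$, because $(j-3)(j-4)\ge0$. The slack is 6 at $j=1$ and 1 at $j=2$. Therefore
$$12\sum_{j\ge1}\frac{P_j}j\ge7(1-P_0)-\mathbb E[J]+6P_1+P_2\ge5-\frac{P_0}2\ge4.8 .\qquad\square$$

**Lemma 5.4.** *In CSS, $\mathbb E[G_i]\ge\mathbb E[M_i]/e$ for every $i\in[k]$.*

*Proof.* We prove the inequality given $r_i=r$, for each possible $r$.

If $r=0$ or $r\ge D$, condition also on the earlier stream and on the set $S_i$. Then $M_i$ is fixed and the order of $S_i$ is uniform. The classical rule gains $M_i$ with probability at least $1/e$.

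Otherwise, put $H=S_{i-r}\cup\dots\cup S_{i-1}$. Condition on any stream before segment $i-r$ that gives $r_{i-r}=0$, and on the set $H\cup S_i$. Rank this set by $f_{T_{i-r}}$. Its uniformly random arrival order is described by three independent uniform objects:

- the set of ranks that fall in $S_i$;
- the sequence of relative ranks within $S_i$;
- the sequence of relative ranks within $H$.

The event $r_i=r$ says that no segment of $H$ is marked. This is decided by comparisons under $f_{T_{i-r}}$ among items of $H$, so it depends only on the third object. On this event $T_i=T_{i-r}$, and $M_i$ and the outcome of the history rule depend only on the first two objects. Conditioning on $r_i=r$ does not change their law, so Lemma 5.3 applies with $K=r+1$. $\square$

### 5.3 The competitive ratio of CSS

**Corollary 5.5.** *If $k$ divides $n$, then $\mathbb E[f(T_{\rm sel})]\ge\rho f(O)$.*

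*Proof.* The case $L=1$ was settled in Section 4. For $L\ge2$ we have $\varepsilon\le\frac1{3L}$. Comparing power series term by term gives $L\ln(1-\frac1L)\le-1+\ln(1-\frac1{2L})$, that is, $(1-\frac1L)^L\le\frac1e-\frac1{2eL}$.

By Lemma 5.4, $\sum_i\mathbb E[M_i]\le e\,\mathbb E[f(T_{k+1})]$. Theorem 5.2 now yields
$$\mathbb E[f(T_{\rm sel})]\ge\mathbb E[f(T_{k+1})]\ge\frac{1-\frac1e+\frac1{2eL}}{e+\frac12+\frac e{3L}}\,f(O).$$
The two terms involving $L$ have ratio $3/(2e^2)>1/5>\rho$. The fraction is therefore at least $\rho$. $\square$

## 6 Extending the bound to every $n$

As in Hess and Sabato (2017), other input lengths are handled by inserting dummy items, which $f$ ignores, at random positions. The extended function is monotone and submodular and has the same optimal value. Corollary 5.5 thus applies to every padding that makes the length a multiple of $k$.

Since the corollary needs no lower bound on $L$, fewer than $k$ dummies suffice. Give them distinct labels for tie-breaking. When $a$ real items and $b$ dummies remain, feed CSS a uniformly chosen unused dummy with probability $b/(a+b)$, and otherwise the next real item. The resulting order is uniform. This takes $O(k)$ additional memory and no additional evaluation of $f$, and completes the proof of Theorem 3.1. $\square$

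Hess and Sabato describe their implementation for small or indivisible $n$ as emulating infinitely many dummies. Our bound is uniform in the number of dummies, and $\mathbb E[f(T_{\rm sel})]$ is a continuous function of the law of the accepted real items on the finite set $2^{\mathcal X}$. The bound therefore holds in that limit as well.

## 7 Conclusion

For nonnegative monotone submodular objectives, CSS is 0.1964-competitive at the end of every segment, with one marginal evaluation per item and memory of order $k$. The proof of the ratio does not use the value of $D$. In particular, it applies to $D=1$, where the classical rule is used in every segment, so no history is needed to exceed 0.1933. We have not determined how much the history rule improves the true competitive ratio.
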